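\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\tS}{\widetilde{\Sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf Partial implosion under cellwise outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An affine equivariant covariance estimator can be made singular by replacing a fraction of about $1/d$ of the cells in each column of an $n\times d$ data matrix. This article determines how many of its eigenvalues have to be lost. For almost every dataset with $n\geq 2d+2$, it takes exactly $\lceil k(n-d)/(d+k)\rceil$ cells per column to make the best such estimator explode or lose $k$ eigenvalues. The optimum is attained by an inscribed ellipsoid. For Gaussian data, at a fixed distance from the breakdown threshold, its surviving eigenvalues have a lower bound that does not depend on the dimension. When only translation, orthogonal and scale equivariance are required, all eigenvalues can be protected. The optimal cellwise breakdown value is then $\lceil (2n-d-1)/4\rceil/n$, for almost every dataset with $n\geq 5d/2$.
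\end{abstract}

\section{Introduction}

Errors in a data matrix often affect individual cells rather than entire rows. This type of contamination was formalized by Alqallaf et al.\ (2009). It is hard on equivariant methods, because a linear transformation spreads one outlying cell over its whole row.

Raymaekers and Rousseeuw (2023) quantified the difficulty by finite-sample cellwise breakdown values. They observed that one replaced cell per row suffices to move all $n$ points onto a hyperplane of $\R^d$. Any affine equivariant covariance estimate is then singular, so its implosion breakdown value is at most
\begin{equation}\label{eq:RR}
 \left\lceil \frac{n-1}{d}\right\rceil\Big/ n\;\approx\;\frac1d\;.
\end{equation}
For location they obtained a similar bound from orthogonal equivariance alone.

This leaves two questions about how far~\eqref{eq:RR} can be strengthened. First, the construction destroys a single eigenvalue. Does the rest of the matrix have to follow, either by imploding or by exploding? Second, does orthogonal equivariance already imply a bound of order $1/d$ for covariance, as it does for location?

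The answer to both questions is no, and we find the exact limits at almost every dataset. If a fraction $\eps<1/2$ of each column is replaced and $n/d$ is large, an affine equivariant estimator that does not explode must give up about
\[
 \frac{\eps}{1-\eps}\;d
\]
eigenvalues, and it need not give up more. For instance, take $n=1000$ and $d=50$ and replace 10\% of each column, so that no row needs to be clean. Then five eigenvalues can be forced to implode, but the other 45 can be kept away from zero and infinity. Under translation, orthogonal and scale equivariance all 50 can be kept, until 48.8\% of each column is replaced.

Section~\ref{sec:earlier} reviews earlier work. The breakdown results are stated in section~\ref{sec:bdv}, and section~\ref{sec:disc} discusses their limitations. Section~\ref{sec:conc} sums up, and the Appendix contains the proofs.

\section{Earlier work}\label{sec:earlier}

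For casewise outliers, Davies (1987) proved that the breakdown value of an affine equivariant covariance estimator is at most $\lfloor (n-d+1)/2\rfloor/n$ at data in general position. Such bounds are obtained from two contaminated datasets that are related by an extreme transformation, see Davies and Gather (2005). Our upper bounds follow the same principle.

For cellwise outliers, Raymaekers and Rousseeuw (2024) found that the classical covariance matrix implodes at $\lceil (n-d)/d\rceil/n$. Their cellMCD estimator reaches a high breakdown value, but it is not orthogonally equivariant. The survey of Hubert et al.\ (2026) reports the bound~\eqref{eq:RR}, states the same bound for orthogonally equivariant principal subspaces, and concludes that orthogonal equivariance is incompatible with cellwise robustness. We know of no published cellwise breakdown results for the intermediate eigenvalues.

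Our estimator fits a quadratic form to robust scales of projections. That idea is due to Maronna et al.\ (1992), see also Tyler (1994). Their fit is two-sided, whereas ours uses the scales only as upper bounds.

The lower bounds are related to the matrix rigidity of Valiant (1977), which is the number of entries one must change to lower the rank of a matrix. We adapt his parameter count for generic matrices. Sets of low-rank plus sparse matrices need not be closed (Tanner et al., 2019), so we also have to control their closures. The combination of John's theorem with restricted invertibility is borrowed from convex geometry, see Vershynin (2001).

\section{Breakdown values}\label{sec:bdv}

\subsection{Implosion of several eigenvalues}

Throughout, $d\geq2$ and $X$ is an $n\times d$ data matrix with rows $x_i^\top$. A covariance estimator $\hS$ assigns a positive semidefinite matrix to every dataset. It is {\it affine equivariant} if
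\begin{equation}\label{eq:aff}
 \hS(\one v^\top+XA)=A^\top\hS(X)A
\end{equation}
for all vectors $v$ and all nonsingular $A$. Eigenvalues are ordered as $\lambda_1\geq\dots\geq\lambda_d$.

We write $X^m$ for any matrix that differs from $X$ in at most $m$ cells of each column. Following Raymaekers and Rousseeuw (2023), the cellwise explosion breakdown value is
\[
 \eps^+_n(\hS,X)=\min\Big\{\frac mn:\ \sup_{X^m}\lambda_1(\hS(X^m))=\infty\Big\}.
\]
For $k=1,\dots,d$ we define the {\it implosion breakdown value of order $k$} as
\[
 \eps^-_{n,k}(\hS,X)=\min\Big\{\frac mn:\ \inf_{X^m}\lambda_{d-k+1}(\hS(X^m))=0\Big\}.
\]
This is the fraction needed to send $k$ eigenvalues to zero together. Order $k=1$ gives the usual implosion breakdown value, and $k=d$ means that the entire matrix collapses. We also put
\[
 \eps^*_{n,k}=\min(\eps^+_n,\ \eps^-_{n,k}).
\]

By ``almost every $X$'' we mean all $X$ outside a Lebesgue null set that does not depend on the estimator. Such statements hold with probability one when the clean data have a density. The positions and values of the replaced cells remain arbitrary.

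The first result says that protection against explosion has a price for every eigenvalue.

\begin{proposition}\label{prop:upper}
Let $d<h<n$ and $1\leq k\leq d$. At almost every $X$, an affine equivariant estimator $\hS$ has
\begin{equation}\label{eq:upper}
 \eps^-_{n,k}(\hS,X)\leq\left\lceil\frac{k(h-d)}{d}\right\rceil\Big/n
\end{equation}
as soon as one of the following conditions holds:
\begin{enumerate}
\item[(a)] $\eps^+_n(\hS,Y)>(n-h)/n$ at every dataset $Y$;
\item[(b)] $\eps^+_n(\hS,X)>(n-h)/n$ at $X$ itself, and $\lceil k(h-d)/d\rceil\leq n-h$.
\end{enumerate}
\end{proposition}

If $h-d$ is replaced by $h-1$, both in~\eqref{eq:upper} and in (b), the statement holds at every $X$.

\subsection{An estimator that attains the bound}

For $u\in\R^d$, let $s_h(u)$ be half the length of the shortest interval containing $h$ of the projections $u^\top x_1,\dots,u^\top x_n$. Consider the positive semidefinite matrices $C$ that satisfy
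\begin{equation}\label{eq:constraint}
 u^\top Cu\leq s_h(u)^2\qquad\mbox{for all } u\in\R^d .
\end{equation}
We take the one whose ellipsoid $\{C^{1/2}z:\|z\|\leq1\}$ is largest.

To make this precise also in singular situations, let $H$ be a subset of $h$ cases with convex hull $P_H$, and put $K_H=\{(y-z)/2:\ y,z\in P_H\}$. The support function of $K_H$ at $u$ is half the range of $\{u^\top x_i: i\in H\}$. Therefore~\eqref{eq:constraint} says that the ellipsoid of $C$ lies in the symmetric polytope
\[
 K=\bigcap_{|H|=h}K_H\;.
\]
Within its linear span, $K$ contains a unique ellipsoid of maximal volume, the John ellipsoid. We denote its matrix by $\hS_h(X)$ and call it the {\it inscribed ellipsoid estimator}. When $K=\{0\}$ we set $\hS_h(X)=0$.

The transformation in~\eqref{eq:aff} maps $K$ to $A^\top K$, so $\hS_h$ is affine equivariant. It does not depend on the order of the cases. At a Gaussian distribution with covariance $\Sigma$ and coverage $\alpha=h/n$, the population version of $s_h(u)$ is $c_\alpha\sqrt{u^\top\Sigma u}$ with $c_\alpha=\Phi^{-1}((1+\alpha)/2)$. Hence $\hS_h/c_\alpha^2$ is Fisher consistent there.

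Cellwise outliers can make $s_h(u)$ huge in almost all directions. This merely loosens some constraints, while those along the coordinate axes keep the estimate bounded. The estimator thus benefits from these axes without having to know them.

\begin{proposition}\label{prop:attain}
Let $d<h<n$. Then $\eps_n^+(\hS_h,X)\geq(n-h+1)/n$ at every $X$. At almost every $X$,
\[
 \eps^-_{n,k}(\hS_h,X)=\left\lceil\frac{k(h-d)}{d}\right\rceil\Big/n
 \qquad\mbox{for all } k=1,\dots,d.
\]
\end{proposition}

So among the affine equivariant estimators satisfying (a), a single one is optimal for all $k$ at once. Balancing explosion against implosion gives the main result.

\begin{corollary}\label{cor:main}
Let $n\geq2d+2$ and $1\leq k\leq d$. At almost every $X$, the maximum of $\eps^*_{n,k}(\hS,X)$ over all affine equivariant estimators is $m_k/n$, where
\[
 m_k=\left\lceil\frac{k(n-d)}{d+k}\right\rceil .
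\]
It is attained by $\hS_h$ with $h=n-m_k+1$.
\end{corollary}

For large $n$ the optimal value tends to $k/(d+k)$. At $k=1$ this is $1/(d+1)$, slightly below~\eqref{eq:RR} because explosion is counted too. At $k=d$ we get $m_d=\lfloor(n-d+1)/2\rfloor$, which is exactly the casewise bound of Davies (1987). In particular, the largest eigenvalue and the trace of an affine equivariant estimator can have a cellwise breakdown value near 50\%. Table~\ref{tab:bdv} lists some intermediate values.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrrrr}
\hline
order $k$ & 1 & 2 & 5 & 10 & 25 & 50\\
\hline
optimal $\eps^*_{n,k}$ in \% & 1.9 & 3.7 & 8.7 & 15.9 & 31.7 & 47.5\\
\hline
\end{tabular}
\caption{Optimal cellwise breakdown values of affine equivariant covariance estimators, for $n=1000$ and $d=50$. The bound~\eqref{eq:RR} is 2\%.}
\label{tab:bdv}
\end{table}

We can also fix the contamination at $m$ cells per column, with $1\leq m<(n-d)/2$, and apply both propositions with $h=n-m$. At almost every $X$, an affine equivariant estimator that does not explode can be made to lose
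\[
 \left\lfloor\frac{dm}{n-m-d}\right\rfloor
\]
eigenvalues, and $\hS_{n-m}$ cannot be made to lose more.

The casewise MCD of Rousseeuw (1984) behaves quite differently. Put the values $t,2t,3t,\dots$ in one cell each of $n-h+1$ rows. Every subset of $h$ cases contains such a row, so the MCD explodes as $t\to\infty$. This takes only $\lceil(n-h+1)/d\rceil$ cells per column.

\subsection{Size of the surviving eigenvalues}

A breakdown value only says that an eigenvalue stays above some positive constant. That constant might vanish as $n$ and $d$ grow. For Gaussian data this does not happen, provided we keep a fixed distance from the threshold $k(h-d)=dm$.

\begin{proposition}\label{prop:size}
For each $0<\delta<1$ there is a constant $c(\delta)>0$, depending on $\delta$ only, with the following property. Let the rows of $X$ be i.i.d.\ $N(\mu,\Sigma)$ with $\Sigma$ nonsingular, and let $d<h<n$ and $1\leq k\leq d$. If
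\[
 k(h-d)\geq dm+\delta nd,
\]
then with probability at least $1-e^{-nd}$
\begin{equation}\label{eq:size}
 \inf_{X^m}\ \lambda_{d-k+1}\big(\Sigma^{-1/2}\,\hS_h(X^m)\,\Sigma^{-1/2}\big)\geq c(\delta).
\end{equation}
Moreover, for any $X$ and any $m\leq n-h-\delta n$ we have $\hS_h(X^m)_{jj}\leq v_j/\delta$ for all $j$, where $v_j$ is the empirical variance of column $j$ of $X$.
\end{proposition}

\subsection{Breakdown under orthogonal equivariance}

Call an estimator {\it similarity equivariant} if~\eqref{eq:aff} holds for all $v$ and all $A=tQ$ with $t>0$ and $Q$ orthogonal. The scale factor $t$ is included to exclude trivial solutions such as $\hS\equiv I$.

Raymaekers and Rousseeuw (2023) suggest preventing implosion by mixing the estimate with the identity matrix. To keep similarity equivariance, the identity must be multiplied by a scale that is both cellwise robust and invariant under rotations. Such a scale exists. Put
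\[
 \widehat\sigma_h^2=\min_{q_1,\dots,q_d}\ \frac1d\sum_{j=1}^d s_h(q_j)^2 ,
\]
where the minimum is over all orthonormal bases of $\R^d$. For a fixed $0<\rho\leq1$ define
\[
 \tS_h=(1-\rho)\,\hS_h+\rho\,\widehat\sigma_h^2\,I .
\]
This estimator is similarity equivariant. At the Gaussian model its population version is $c_\alpha^2$ times $(1-\rho)\Sigma+\rho\,(\mathrm{trace}(\Sigma)/d)I$, the type of shrinkage used by Ledoit and Wolf (2004).

\begin{proposition}\label{prop:orth}
Let $n\geq5d/2$ and $1\leq k\leq d$. At almost every $X$, the maximum of $\eps^*_{n,k}(\hS,X)$ over all similarity equivariant estimators is $m_o/n$, where
\[
 m_o=\left\lceil\frac{2n-d-1}{4}\right\rceil .
\]
It is attained by $\tS_h$ with $h=n-m_o+1$.
\end{proposition}

This value does not depend on $k$. Taking $k=1$, the ordinary cellwise breakdown value of $\tS_h$ is about $1/2-d/(4n)$. So the bound of order $1/d$ for orthogonally equivariant location estimators has no counterpart for covariance.

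\section{Discussion and challenges}\label{sec:disc}

Our results concern eigenvalues, as do the usual definitions of explosion and implosion. They do not protect eigenvectors. The bound of Hubert et al.\ (2026) for principal subspaces still applies to subspaces derived from $\hS_h$ or $\tS_h$ in an orthogonally equivariant way.

Nor do we claim that the bias is small. The constant $c(\delta)$ from our proof shows that the dimension plays no role in~\eqref{eq:size}, but it is far too small for numerical use.

Computation is a further challenge. The inscribed ellipsoid solves a convex problem, but its constraints involve all subsets of $h$ cases, and we have no fast algorithm.

Finally, ``almost every dataset'' should not be read as ``every dataset in general position''. Our lower bounds require a form of matrix rigidity, which holds with probability one but may be hard to certify for a given dataset.

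\section{Conclusion}\label{sec:conc}

Affine equivariance forces a covariance estimate to implode under a small fraction of outlying cells, but at almost every dataset the damage can be limited to one eigenvalue at a time. The optimal breakdown values of order $k$ tend to $k/(d+k)$, which connects the cellwise bound of order $1/d$ to the casewise bound of one half. Under similarity equivariance the whole spectrum can be protected up to nearly one half when $n/d$ is large.

\section*{Appendix}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\dist$ for the Frobenius distance to a set. The first lemma distributes cells over the rows.

\begin{lemma}\label{lem:fill}
Let $c_1,\dots,c_r$ be integers in $[0,N]$ with $\sum_j c_j\geq kN$. Then we can mark cells of an $N\times r$ table so that every row has exactly $k$ marks and column $j$ has at most $c_j$ marks.
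\end{lemma}

\begin{proof}
Lower the $c_j$ until their sum is $kN$. Run through the rows cyclically $k$ times. During the first $c_1$ steps mark column 1, during the next $c_2$ steps mark column 2, and so on. Since $c_j\leq N$, no cell is marked twice.
\end{proof}

For both upper bounds we single out $d+1$ cases $x_0,\dots,x_d$, called anchors. Let $M$ be the $d\times d$ matrix with rows $(x_l-x_0)^\top$, $l=1,\dots,d$. There are $N=n-d-1$ other cases.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
For almost every $X$, the matrix $M$ is invertible and all square submatrices of $M^{-1}$ are nonsingular. Let $w_l$ be column $l$ of $M^{-1}$ and put $f_l(y)=w_l^\top(y-x_0)$. Then $f_l$ equals 1 at $x_l$ and 0 at the other anchors. With the coordinate vectors $e_l$, define
\[
 g_t(y)=y+t\sum_{l=1}^k f_l(y)\,e_l .
\]
Applied to all rows, this is a transformation as in~\eqref{eq:aff} with $A_t=I+t\sum_{l\leq k}w_le_l^\top$. Since $\det A_t$ is a nonzero polynomial in $t$, the matrix $A_t$ is nonsingular for large $t$.

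Put $a=n-h$ and $m=\lceil k(h-d)/d\rceil$. Apply Lemma~\ref{lem:fill} to the $N$ other cases, with $c_j=\min(N,a-1+m)$ for $j\leq k$ and $c_j=\min(N,m)$ for $j>k$. Its condition is clear when $a-1+m\geq N$, and otherwise
\[
 \sum_jc_j=k(a-1)+dm\geq k(a-1)+k(h-d)=kN.
\]
In each of the first $k$ columns, color at most $a-1$ marks red and the remaining ones, at most $m$, blue. In the other columns color all marks blue. Let $R_i$ and $B_i$ be the sets of red and blue columns in row $i$, so $|R_i|+|B_i|=k$.

Let $y_i$ agree with $x_i$ outside $B_i$ and solve
\begin{equation}\label{eq:system}
 f_l(y_i)+(y_{il}-x_{il})/t=0\qquad\mbox{for } l\in\{1,\dots,k\}\setminus R_i .
\end{equation}
This is a linear system of $|B_i|$ equations in $|B_i|$ unknowns. At $t=\infty$ its matrix is the transpose of a square submatrix of $M^{-1}$. So it is solvable for $t=\infty$ and for all large $t$. Let $Y_t$ consist of these rows and the unchanged anchors. It differs from $X$ in at most $m$ cells per column.

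Under condition (b), take $Y=Y_t$. By~\eqref{eq:system}, a column $l\leq k$ of $g_t(Y)$ differs from that of $X$ only in the red cells and at anchor $l$, so in at most $a$ cells. The other columns differ in at most $m\leq a$ cells.

Under condition (a), take $Y=Y_\infty$. Then $g_t(Y)$ differs from the fixed dataset $Y$ only in the red cells and in cell $l$ of anchor $l$ for $l\leq k$. This is again at most $a$ cells per column.

In both situations, the assumption on explosion gives $\lambda_1(\hS(g_t(Y)))\leq L$ for a constant $L$ and all large $t$. For $v$ in the span of $e_1,\dots,e_k$, equivariance yields
\[
 (A_tv)^\top\hS(Y)(A_tv)\leq L\|v\|^2 .
\]
Since $w_1,\dots,w_k$ are linearly independent, there is a $\gamma>0$ such that $\|A_tv\|\geq(\gamma t-1)\|v\|$ for all such $v$. The Courant--Fischer theorem now gives $\lambda_{d-k+1}(\hS(Y))\leq L/(\gamma t-1)^2$, which tends to zero.

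For the version at every $X$, use $x_0$ as the only anchor, and let the $w_l$ be the columns of any matrix whose square submatrices are all nonsingular. The same proof applies with $N=n-1$, with $m=\lceil k(h-1)/d\rceil$, and with $a$ red marks per column instead of $a-1$.
\end{proof}

For the lower bounds, fix $d<h<n$. Let $\mathcal D_j$ be the set of datasets $Y$ for which there are $j$ affine hyperplanes with linearly independent normals, each containing at least $h$ cases. Equivalently,
\begin{equation}\label{eq:D}
 YU=\one c^\top+S,
\end{equation}
where $U$ is $d\times j$ of rank $j$ and $S$ has at most $n-h$ nonzero entries per column. This set is invariant under nonsingular affine transformations. Let $\mathcal E_{j,m}$ be the set of matrices $Y-\Delta$, where $Y\in\mathcal D_j$ and $\Delta$ has at most $m$ nonzero entries per column. Taking $\Delta=X^m-X$ shows that for any nonsingular $A$
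\begin{equation}\label{eq:transfer}
 \dist(X^mA,\ \mathcal D_j)\geq\dist(XA,\ \mathcal E_{j,m}A).
\end{equation}
We will show that small eigenvalues force the contaminated data to be near $\mathcal D_j$, and that the clean data is rarely near $\mathcal E_{j,m}$.

\begin{lemma}\label{lem:select}
Let the random vector $v\in\R^k$ take finitely many values, with $E[vv^\top]=I$. For $1\leq j\leq k$ there is a $k\times j$ matrix $V$, whose columns are values of $v$, such that $\lambda_j(V^\top V)\geq(k-j+1)^2/(16k)$.
\end{lemma}

\begin{proof}
For $j=k$, choose $V$ with maximal $|\det V|$. It is nonsingular because the values of $v$ span $\R^k$. By Cramer's rule the entries of $V^{-1}v$ lie in $[-1,1]$. Hence $\|V^{-1}\|_F^2=E\|V^{-1}v\|^2\leq k$, and $\lambda_k(V^\top V)\geq1/k$.

For $j<k$ we use the restricted invertibility theorem of Bourgain and Tzafriri (1987), in the form of Spielman and Srivastava (2012). It says that if $z_1,\dots,z_r\in\R^k$ satisfy $\sum_iz_iz_i^\top=I$ and $0<\theta<1$, then some $\lfloor\theta^2k\rfloor$ of them have a Gram matrix with smallest eigenvalue at least $(1-\theta)^2k/r$.

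If the probabilities of $v$ are rational with denominator $r$, list the values of $v/\sqrt r$ with the corresponding multiplicities and take $\theta^2=j/k$. This gives
\[
 \lambda_j(V^\top V)\geq(\sqrt k-\sqrt j)^2\geq\frac{(k-j)^2}{4k}\geq\frac{(k-j+1)^2}{16k}.
\]
In general, approximate the probabilities by rational ones. The resulting second moment matrices $\Gamma$ tend to $I$, and the above applies to $\Gamma^{-1/2}v$. As there are only finitely many choices of $V$, the inequality passes to the limit.
\end{proof}

\begin{lemma}\label{lem:key}
For every dataset $Y$ and $1\leq j\leq k\leq d$,
\[
 \lambda_{d-k+1}(\hS_h(Y))\geq\Big(\frac{k-j+1}{4k}\Big)^2\ \frac{\dist(Y,\mathcal D_j)^2}{nd}\;.
\]
\end{lemma}

\begin{proof}
Here $s_h$, $K_H$ and $K$ are computed from $Y$.

{\it Step 1.} We show that $\hS_h(Y)$ is a limit of matrices $\Theta^{-1}$, where $\Theta=d\,E[uu^\top]$ is positive definite and the random vector $u$ takes finitely many values, all with $s_h(u)\leq1$.

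Each symmetric polytope $K_H$ contains a neighborhood of $0$ in its span $W_H$. So $K$ spans $W=\bigcap_HW_H$, say of dimension $w$. Within $W_H$, the polytope $K_H$ is given by finitely many inequalities $|u^\top x|\leq1$, and each such $u$ has $s_h(u)\leq1$. Collecting them, we get
\[
 K=\{x\in W:\ |u_r^\top x|\leq1\mbox{ for all }r\}\qquad\mbox{with } s_h(u_r)\leq1 .
\]
Also $s_h$ vanishes on each $W_H^\perp$. Hence $W^\perp=\sum_HW_H^\perp$ has a basis $z_1,\dots,z_{d-w}$ with $s_h(z_l)=0$.

The theorem of John (1948) states that if the unit ball is the largest ellipsoid in a symmetric convex body in $\R^w$, then $I=\sum_r\gamma_rp_rp_r^\top$ for some unit vectors $p_r$ on the boundary of the body and weights $\gamma_r\geq0$. The weights sum to $w$, and for a polytope the $p_r$ are facet normals. We apply this to $K$ after a linear change of coordinates in $W$. With $P$ the orthogonal projection on $W$, it follows that the inverse of $\hS_h(Y)$ on $W$ equals $\sum_r\gamma_r(Pu_r)(Pu_r)^\top$, where $\gamma_r\geq0$ and $\sum_r\gamma_r=w$.

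For $\tau>0$ put
\[
 \Theta=\sum_r\gamma_ru_ru_r^\top+\sum_{l=1}^{d-w}(\tau z_l)(\tau z_l)^\top .
\]
The weights add up to $d$, so $\Theta$ has the required form. In the decomposition $W\oplus W^\perp$, only the second diagonal block depends on $\tau$, and its smallest eigenvalue tends to infinity with $\tau$. Block inversion gives $\Theta^{-1}\to\hS_h(Y)$.

{\it Step 2.} By continuity of eigenvalues it suffices to prove the inequality for $\lambda=\lambda_{d-k+1}(\Theta^{-1})$. The $k$ largest eigenvalues $\theta_1,\dots,\theta_k$ of $\Theta$ are at least $1/\lambda$. Let $q_1,\dots,q_k$ be corresponding orthonormal eigenvectors, and let $T$ have the rows $\sqrt{d/\theta_i}\,q_i^\top$. Then $\|T\|^2\leq d\lambda$ and $E[(Tu)(Tu)^\top]=I$. Lemma~\ref{lem:select} yields a $d\times j$ matrix $U$, whose columns are values of $u$, with
\[
 \lambda_j(U^\top U)\geq\frac{\lambda_j(U^\top T^\top TU)}{\|T\|^2}\geq\frac{(k-j+1)^2}{16\,kd\lambda}\;.
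\]
Each column of $U$ has $s_h\leq1$. So $YU=\one c^\top+S+F$, with $S$ as in~\eqref{eq:D} and all $|F_{il}|\leq1$. The dataset $Y-F(U^\top U)^{-1}U^\top$ satisfies~\eqref{eq:D}. Therefore
\[
 \dist(Y,\mathcal D_j)^2\leq\frac{\|F\|_F^2}{\lambda_j(U^\top U)}\leq nj\,\frac{16\,kd\lambda}{(k-j+1)^2}\;,
\]
and the claim follows from $j\leq k$.
\end{proof}

\begin{lemma}\label{lem:ball}
There is an absolute constant $C_0\geq1$ with the following property. Let the rows of $X$ be i.i.d.\ $N(\mu,\Sigma)$ with $\Sigma$ nonsingular, let $1\leq j\leq d$, and suppose that $b=j(h-d)-dm>0$. Then for each integer $q\geq1$
\[
 P\Big[\dist\big(X\Sigma^{-1/2},\ \mathcal E_{j,m}\Sigma^{-1/2}\big)\leq\sqrt{nd}/q\Big]\leq C_0^{nd}\,q^{-b}.
\]
\end{lemma}

\begin{proof}
{\it Step 1.} We parametrize $\mathcal E_{j,m}$. In~\eqref{eq:D}, choose a set $J$ of $j$ rows of $U$ that form an invertible matrix. Solving for the corresponding columns of $Y$ gives
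\[
 Y_J=Y_{J^c}B+\one\tilde c^{\,\top}+SA,
\]
with $B$ of size $(d-j)\times j$ and $A$ of size $j\times j$. By rescaling the rows of $A$, possibly by zero, we may assume that each column of $S$ has one entry equal to 1 and at most $n-h-1$ other nonzero entries.

Fix $J$ and the positions of the entries of $S$ and $\Delta$. There are at most $2^d(n2^{n-1})^d\,2^{nd}\leq8^{nd}$ ways to do so. For each of them, $Y-\Delta$ is a polynomial function of degree at most 2 of $(Y_{J^c},B,\tilde c,A,S,\Delta)$. The number of free variables is
\[
 p=n(d-j)+(d-j)j+j+j^2+j(n-h-1)+dm=nd-b .
\]
Put $D=nd$. After subtracting the mean and multiplying by $\Sigma^{-1/2}$, the data becomes a standard Gaussian vector $G\in\R^D$. The set $\mathcal E_{j,m}$ is then covered by the images of at most $8^D$ polynomial maps $\Psi:\R^p\to\R^D$ of degree at most 2.

{\it Step 2.} Fix such a map $\Psi$. Divide each cube $z+[0,1)^D$ with $z\in\mathbb Z^D$ into small half-open cubes of side $1/q$. Whether $\Psi(\xi)$ lies in a given unit cube, and in which of its small cubes, is determined by the signs of $D(q+1)$ polynomials in $\xi$ of degree at most 2.

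We use the theorem of Warren (1968), in the version that allows zero signs (Alon, 1995). It says that $r\geq p$ polynomials of degree at most $\ell$ in $p$ variables have at most $(8e\ell r/p)^p$ sign patterns. So in each unit cube, the image of $\Psi$ meets at most
\[
 \big(16eD(q+1)/p\big)^p\leq(32q)^p(eD/p)^p\leq(32q)^pe^D
\]
small cubes.

If $G$ is within distance $\sqrt D/q$ of the image, it lies in the ball of radius $2\sqrt D/q$ around the center of one of these small cubes. This ball has volume at most $(2\pi e)^{D/2}(2/q)^D$. Its points are within $3\sqrt D$ of the corner $z$, so the Gaussian density on it is at most $(2\pi)^{-D/2}e^{9D/2}e^{-\|z\|^2/4}$. Finally, $\sum_{z\in\mathbb Z^D}e^{-\|z\|^2/4}\leq4^D$. Summing over the cubes and the maps bounds the probability by $(2048\,e^6)^Dq^{p-D}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:attain}]
If $m\leq n-h$, each column of $X^m$ keeps at least $h$ original values. So $s_h(e_j)$ is at most half the range of column $j$ of $X$. By~\eqref{eq:constraint} the trace of $\hS_h(X^m)$ is bounded, which proves the first claim. Condition (a) thus holds, and Proposition~\ref{prop:upper} gives the upper bound on $\eps^-_{n,k}$.

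Now suppose $dm<k(h-d)$. Apply Lemma~\ref{lem:ball} with $j=k$ and $\Sigma=I$, and let $q\to\infty$. This shows that the closure of $\mathcal E_{k,m}$ is a Lebesgue null set. For $X$ outside it, Lemma~\ref{lem:key} and~\eqref{eq:transfer} give
\[
 \lambda_{d-k+1}(\hS_h(X^m))\geq\frac{\dist(X,\mathcal E_{k,m})^2}{16k^2nd}>0
\]
uniformly over all $X^m$. There are only finitely many pairs $(k,m)$, so one null set serves for all of them.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
From $n\geq2d+2$ we get $2\leq m_k<n-d$. First take $h=n-m_k$. Then $k(h-d)\leq dm_k$, so $\lceil k(h-d)/d\rceil\leq m_k=n-h$. By Proposition~\ref{prop:upper}(b), $\eps_n^+>m_k/n$ implies $\eps^-_{n,k}\leq m_k/n$. Hence $\eps^*_{n,k}\leq m_k/n$ for every affine equivariant estimator.

Next take $h=n-m_k+1$. From $(d+k)(m_k-1)<k(n-d)$ we get $k(h-d)>d(m_k-1)$. By Proposition~\ref{prop:attain}, both $\eps^+_n$ and $\eps^-_{n,k}$ of $\hS_h$ are at least $m_k/n$.
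\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
Put $j=k-\lfloor\delta d/2\rfloor$. Then $j(h-d)-dm\geq\delta nd/2$, so in particular $j\geq1$. Also $(k-j+1)/k\geq\delta/2$. Take $q=\lceil(eC_0)^{2/\delta}\rceil$. With probability at least $1-e^{-nd}$, the distance in Lemma~\ref{lem:ball} exceeds $\sqrt{nd}/q$. On that event, apply Lemma~\ref{lem:key} to $Y=X^m\Sigma^{-1/2}$ and use~\eqref{eq:transfer} and affine equivariance. This gives~\eqref{eq:size} with $c(\delta)=\delta^2/(64q^2)$.

For the last claim, Chebyshev's inequality shows that at most $\delta n$ values in column $j$ of $X$ are farther than $\sqrt{v_j/\delta}$ from their mean. After contamination at least $n-\delta n-m\geq h$ values remain in that interval. Hence $\hS_h(X^m)_{jj}\leq s_h(e_j)^2\leq v_j/\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:orth}]
Note that $m_o$ is the smallest integer $m$ with $2m\geq n-(d+1)/2$. From $n\geq5d/2$ and $d\geq2$ we get $d\leq m_o\leq n-d-1$.

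{\it Lower bound.} Let $m=m_o-1=n-h$. As in the proof of Proposition~\ref{prop:attain}, the scales $s_h(e_j)$ are bounded over all $X^m$. So $\hS_h$ and $\widehat\sigma_h$ are bounded, and $\tS_h$ does not explode.

Let $\mathcal F$ be the set of matrices $(\one c^\top+S)Q^\top-\Delta$, where $Q$ is orthogonal and both $S$ and $\Delta$ have at most $m$ nonzero entries per column. The dimension of a semialgebraic set does not increase under polynomial maps or under taking the closure (Bochnak et al., 1998, Section 2.8). Hence the closure of $\mathcal F$ has dimension at most
\[
 d+d(d-1)/2+2md<nd ,
\]
so it is a null set.

For any $X^m$, let the columns of $Q$ be a basis attaining the minimum in $\widehat\sigma_h^2(X^m)$. Then $X^mQ=\one c^\top+S+F$, with $S$ as above and $\|F\|_F^2\leq nd\,\widehat\sigma_h^2(X^m)$. It follows that $X-FQ^\top\in\mathcal F$. Therefore
\[
 \lambda_d(\tS_h(X^m))\geq\rho\,\widehat\sigma_h^2(X^m)\geq\rho\,\dist(X,\mathcal F)^2/(nd),
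\]
which is positive at almost every $X$.

{\it Upper bound.} We use the anchors and the matrix $M$ again. For invertible $M$, Gram--Schmidt orthogonalization gives an orthogonal $Q$ such that $L=MQ$ is lower triangular with positive diagonal. For almost every $X$, all square submatrices of $Q$ are nonsingular. Indeed, $Q$ is Haar distributed when $M$ is standard Gaussian. Each minor is analytic, and signed permutation matrices show that it does not vanish identically on either component of the orthogonal group.

For skew-symmetric $\Omega$, consider the entries of $MQ\exp(\Omega)$ above the diagonal. The derivative of this map at $0$ sends $\Omega$ to the entries of $L\Omega$ above the diagonal. If these vanish, then $\Omega=L^{-1}(L\Omega)$ is lower triangular and skew-symmetric, so $\Omega=0$. Both spaces have dimension $d(d-1)/2$, so the inverse function theorem applies. For large $t$ it gives orthogonal matrices $Q_t\to Q$ with
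\[
 (MQ_t)_{lj}=M_{lj}/t\qquad\mbox{for all } l<j.
\]
Define the similarity $g_t(y)=x_0+t\,Q_t^\top(y-x_0)$. It fixes $x_0$ and changes anchor $x_l$ only in the cells $j\leq l$. So it changes at most $d-j+1$ anchor cells in column $j$.

Apply Lemma~\ref{lem:fill} to an $N\times2d$ table, with $d$ marks per row. The first $d$ columns get capacity $m_o$, and column $d+j$ gets capacity $m_o-(d-j+1)$. These capacities lie in $[0,N]$, and their sum is $2dm_o-d(d+1)/2\geq dN$. For each of the $N$ other cases, the two halves of the table yield sets $J_i,J_i'\subseteq\{1,\dots,d\}$ with $|J_i|+|J_i'|=d$.

Choose $y_i$ equal to $x_i$ outside $J_i$, such that $g_t(y_i)$ equals $x_i$ outside $J_i'$. This is a system of $|J_i|$ linear equations in $|J_i|$ unknowns. Its matrix is a square submatrix of $tQ_t^\top$, so it is solvable for large $t$.

Let $Y_t$ consist of these rows and the anchors. Both $Y_t$ and $g_t(Y_t)$ differ from $X$ in at most $m_o$ cells per column. Any similarity equivariant estimator satisfies
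\[
 \lambda_1(\hS(g_t(Y_t)))=t^2\,\lambda_1(\hS(Y_t)).
\]
Either the left side is unbounded, or all eigenvalues of $\hS(Y_t)$ tend to zero. Hence $\eps^*_{n,k}\leq m_o/n$ for every $k$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Alon, N. (1995). Tools from higher algebra. In {\it Handbook of Combinatorics}, 1749--1783. Elsevier.

Alqallaf, F., Van Aelst, S., Yohai, V.J. and Zamar, R.H. (2009). Propagation of outliers in multivariate data. {\it Annals of Statistics} 37, 311--331.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). {\it Real Algebraic Geometry}. Springer.

Bourgain, J. and Tzafriri, L. (1987). Invertibility of `large' submatrices with applications to the geometry of Banach spaces and harmonic analysis. {\it Israel Journal of Mathematics} 57, 137--224.

Davies, P.L. (1987). Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices. {\it Annals of Statistics} 15, 1269--1292.

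Davies, P.L. and Gather, U. (2005). Breakdown and groups (with discussion). {\it Annals of Statistics} 33, 977--1035.

Hubert, M., Raymaekers, J. and Rousseeuw, P.J. (2026). Cellwise outliers. arXiv:2604.14182.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In {\it Studies and Essays Presented to R. Courant}, 187--204. Interscience.

Ledoit, O. and Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. {\it Journal of Multivariate Analysis} 88, 365--411.

Maronna, R.A., Stahel, W.A. and Yohai, V.J. (1992). Bias-robust estimators of multivariate scatter based on projections. {\it Journal of Multivariate Analysis} 42, 141--161.

Raymaekers, J. and Rousseeuw, P.J. (2023). Challenges of cellwise outliers. arXiv:2302.02156.

Raymaekers, J. and Rousseeuw, P.J. (2024). The cellwise minimum covariance determinant estimator. {\it Journal of the American Statistical Association} 119, 2610--2621.

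Rousseeuw, P.J. (1984). Least median of squares regression. {\it Journal of the American Statistical Association} 79, 871--880.

Spielman, D.A. and Srivastava, N. (2012). An elementary proof of the restricted invertibility theorem. {\it Israel Journal of Mathematics} 190, 83--91.

Tanner, J., Thompson, A. and Vary, S. (2019). Matrix rigidity and the ill-posedness of robust PCA and matrix completion. {\it SIAM Journal on Mathematics of Data Science} 1, 537--554.

Tyler, D.E. (1994). Finite sample breakdown points of projection based multivariate location and scatter statistics. {\it Annals of Statistics} 22, 1024--1044.

Valiant, L.G. (1977). Graph-theoretic arguments in low-level complexity. In {\it Mathematical Foundations of Computer Science}, 162--176. Springer.

Vershynin, R. (2001). John's decompositions: selecting a large part. {\it Israel Journal of Mathematics} 122, 253--277.

Warren, H.E. (1968). Lower bounds for approximation by nonlinear manifolds. {\it Transactions of the American Mathematical Society} 133, 167--178.

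\endgroup
\end{document}
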